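\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\prop}{\mathcal{P}}
\newcommand{\sketch}{\varphi^{?}}
\newcommand{\tv}[1]{\llbracket #1 \rrbracket}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\lX}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\lF}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\lG}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\lU}{\mathbin{\mathbf{U}}}

\begin{document}

\title{A Dimension Argument for LTL Sketch Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sketch is a formula of Linear Temporal Logic (LTL) in which some operators and subformulas are left open.
Lutz, Neider, and Roy proved that deciding whether a sketch can be completed to fit given positive and negative ultimately periodic words is in \NP.
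We give a short, self-contained proof of this theorem.
On a sample of size $m$, the truth values of a formula form a vector in $\mathbb{F}_2^m$.
Since at most $m$ such vectors are linearly independent, every formula agrees on the sample with one that has $\mathcal{O}(m^2)$ distinct subformulas, and so a completion can be guessed and checked directly.
The proof neither compares infinite words nor constructs formulas that separate them.
It also applies to the fragments of LTL that keep all Boolean connectives, and to CTL over finite Kripke structures.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Formal verification needs a formal specification, and an engineer may know the shape of that specification without knowing all of its details.
For instance, it may be clear that the intended property has the form $\lG(\lnot\mathit{alarm} \lor {?})$, but not what exactly has to follow an alarm.
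Lutz, Neider, and Roy~\cite{LNR} introduced \emph{specification sketching} for this situation.
The engineer supplies a partial formula of Linear Temporal Logic (LTL)~\cite{Pnueli} together with desired and undesired executions, and an algorithm fills the gaps so that the formula classifies the executions correctly.
We recall the definitions in Sections~\ref{sec:preliminaries} and~\ref{sec:problem}.

Some sketches have no suitable completion, and the main theorem of~\cite{LNR} states that deciding whether one exists is in \NP.
The obstacle is that a gap may be filled by a formula of any size.
The original proof therefore guesses tables of truth values instead of formulas, and has to show that these tables come from actual formulas.
This takes three ingredients: a periodicity lemma for deciding when two suffixes of the examples are equal, an explicit formula separating two finite sets of words, and a characterization of the tables that can be realized.

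In Section~\ref{sec:existence}, we prove the same theorem, for all three types of placeholders and with no restriction on the sample, using none of these ingredients.
The idea is that exclusive or is expressible in LTL, so the truth vectors of formulas on a sample form a vector space over $\mathbb{F}_2$.
We build a basis of this space by applying one operator at a time to sums of earlier basis formulas.
The dimension bounds the number of steps, and hence the size of the formulas that a completion needs.
The only other fact we use is that formulas can be evaluated bottom-up on the sample.

Since the dimension argument does not depend on what the temporal operators mean, it carries over to fragments of LTL that keep $\lnot$, $\lor$, and $\land$, and to Computation Tree Logic (CTL) over finite Kripke structures.
We record this in Section~\ref{sec:further}, together with a short reduction showing that the LTL problem is \NP-hard when the set of propositions is part of the input.
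Section~\ref{sec:conclusion} concludes.

\subsubsection*{Related Work}

The problem and the theorem are due to Lutz, Neider, and Roy~\cite[Theorem~2]{LNR}, and we know of no proof other than theirs.
Evaluating a formula on the finitely many positions of an ultimately periodic word is standard~\cite{MS,NG}, and this step is common to both proofs.
The existence of polynomial-size completions can also be extracted from~\cite{LNR}, by applying the separating formula of their Remark~1 to suffixes of the examples.
That route still requires the separating formula and a bound on the first position where two suffixes differ.
Our contribution is an argument that needs neither.

Bounds on formula size have been studied for learning without a sketch.
Mascle, Fijalkow, and Lagarde~\cite{MFL} derive membership in \NP{} from a ``short formula property'', which they establish fragment by fragment for LTL over finite words without negation and without $\lU$.
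Closest to our argument is the framework of Bordais and Neider~\cite{BN}.
They observe that a smallest separating formula has no two subformulas with the same semantic value on the sample, which gives an exponential bound for arbitrary fragments of many logics.
We count \emph{linearly independent} values instead of \emph{distinct} ones.
This requires the Boolean connectives, but makes the bound quadratic.
For modal logics, small distinguishing formulas have also been obtained from partition refinement~\cite{WMS}.

Finally, the technique of enlarging a basis until its span is closed under given operations is classical.
It underlies Sch\"utzenberger's minimization of weighted automata~\cite{Schuetzenberger} and Tzeng's equivalence test for probabilistic automata~\cite{Tzeng}.
Babai and Szemer\'edi~\cite{BS} use a similar doubling argument to obtain short straight-line programs in finite groups.
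We borrow this technique and apply it to truth vectors.

\section{Preliminaries}\label{sec:preliminaries}

\subsubsection{Words}
Let $\prop$ be a finite, nonempty set of propositions.
We consider infinite words $\alpha = a_0a_1\dots$ with symbols $a_i \subseteq \prop$, and write $\alpha[t,\infty)$ for the suffix $a_ta_{t+1}\dots$.
A word is \emph{ultimately periodic} if it equals $uv^\omega = uvvv\dots$ for finite words $u$ and $v$ with $v$ nonempty.

\subsubsection{Linear Temporal Logic}
LTL formulas are built from the propositions in $\prop$ with the unary operators $\Lambda_U = \{\lnot, \lX, \lF, \lG\}$ and the binary operators $\Lambda_B = \{\lor, \land, \lU\}$.
A word $\alpha = a_0a_1\dots$ satisfies a proposition $p$ if $p \in a_0$.
The Boolean connectives have their usual meaning, and
\begin{align*}
\alpha \models \lX\varphi &\iff \alpha[1,\infty) \models \varphi,\\
\alpha \models \lF\varphi &\iff \alpha[i,\infty) \models \varphi \text{ for some } i \geq 0,\\
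\alpha \models \lG\varphi &\iff \alpha[i,\infty) \models \varphi \text{ for all } i \geq 0,\\
\alpha \models \varphi\lU\psi &\iff \text{for some } i \geq 0,\ \alpha[i,\infty) \models \psi \text{ and } \alpha[j,\infty) \models \varphi \text{ for all } j<i.
\end{align*}
As in~\cite{LNR}, we represent a formula by its \emph{syntax DAG}, the directed acyclic graph with one node for each distinct subformula.
The \emph{size} $|\varphi|$ is the number of these nodes.
Thus, a subformula that is used several times is counted once.

\section{Problem Formulation}\label{sec:problem}

\subsubsection{Sketches}
A \emph{sketch} $\sketch$ is an LTL formula that may also contain placeholders.
A Type-0 placeholder stands in place of a subformula, a Type-1 placeholder in place of a unary operator, and a Type-2 placeholder in place of a binary operator.
The same placeholder may occur more than once.
A \emph{complete substitution} $s$ assigns an LTL formula to each Type-0 placeholder, an element of $\Lambda_U$ to each Type-1 placeholder, and an element of $\Lambda_B$ to each Type-2 placeholder.
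We denote the resulting LTL formula by $f_s(\sketch)$.

\subsubsection{Samples}
A \emph{sample} $\sample = (P,N)$ consists of two finite, disjoint sets of ultimately periodic words, where each word $uv^\omega$ is given as a pair $(u,v)$.
Its size is $|\sample| = \sum_{uv^\omega \in P \cup N} |uv|$.
A formula is \emph{consistent} with $\sample$ if every word in $P$ satisfies it and no word in $N$ does.

\begin{problem}[LTL sketch existence~\cite{LNR}]\label{prb:existence}
Given $\prop$, a sketch $\sketch$, and a sample $\sample$, decide whether $f_s(\sketch)$ is consistent with $\sample$ for some complete substitution $s$.
\end{problem}

We call such a substitution a \emph{solution}.
If the sample is empty, every complete substitution is a solution, so we assume from now on that $m = |\sample| \geq 1$.

\section{Existence of a Completion}\label{sec:existence}

We first prove that Problem~\ref{prb:existence} is in \NP{} and then turn to some further results.

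\subsection{The upper bound}\label{sec:upper}

A \emph{position} of $\sample$ is a triple $q = (u,v,t)$ with $uv^\omega \in P \cup N$ and $0 \leq t < |uv|$.
The \emph{word at} $q$ is $uv^\omega[t,\infty)$.
There are exactly $m$ positions, and different positions may carry the same word.
The \emph{truth vector} $\tv{\varphi} \in \mathbb{F}_2^m$ of a formula $\varphi$ has one coordinate for each position, which is $1$ if and only if the word at that position satisfies $\varphi$.
The truth vector of a proposition can be read off the sample, and consistency of $\varphi$ can be read off the coordinates $(u,v,0)$ of $\tv{\varphi}$.

\begin{observation}\label{obs:evaluation}
For each operator $\circ$, the vector $\tv{\circ\varphi}$, respectively $\tv{\varphi\circ\psi}$, is determined by $\sample$ and the truth vectors of the operands, and can be computed from them in polynomial time.
\end{observation}

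\begin{proof}
The Boolean connectives act on each coordinate separately.
For the temporal operators, let $\nxt(u,v,t)$ be $(u,v,t+1)$ if $t+1 < |uv|$, and $(u,v,|u|)$ otherwise.
The walk $q, \nxt(q), \nxt^2(q), \dots$ carries the successive suffixes of the word at $q$, and every position on it already occurs among its first $m$ entries.
Hence, $\lX\varphi$ holds at $q$ if and only if $\varphi$ holds at $\nxt(q)$.
Likewise, $\lF\varphi$ (respectively, $\lG\varphi$) holds at $q$ if and only if $\varphi$ holds at some (respectively, all) of the first $m$ entries.
Finally, $\varphi\lU\psi$ holds at $q$ if and only if $\psi$ holds at one of these entries and $\varphi$ holds at all earlier ones.
\qed
\end{proof}

The following lemma is the core of the proof.

\begin{lemma}\label{lem:small}
For every LTL formula $\varphi$, there is an LTL formula $\varphi'$ such that $\tv{\varphi'} = \tv{\varphi}$ and $|\varphi'| \leq 12m^2$.
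\end{lemma}

\begin{proof}
Write $\psi\oplus\chi$ for $(\psi\lor\chi)\land\lnot(\psi\land\chi)$, so that $\tv{\psi\oplus\chi} = \tv{\psi}+\tv{\chi}$.
A \emph{sum} over a list of formulas is a formula $\psi_1\oplus\dots\oplus\psi_j$ made of distinct entries of the list, where the empty sum is $p\land\lnot p$ for a fixed $p\in\prop$.
The truth vectors of the sums are precisely the linear span of the truth vectors of the entries.

We grow a list, starting from the empty one.
A \emph{candidate} is a proposition, or an operator applied to sums over the current list.
As long as some candidate has its truth vector outside the current span, we append one such candidate.
Each step increases the dimension of the span, so we stop after at most $m$ steps.

Every formula $\varphi$ has the truth vector of a sum over the final list, by induction on $\varphi$.
Indeed, replace the operands of $\varphi$, if it has any, by sums with the same truth vectors.
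The result is a candidate, and its truth vector is $\tv{\varphi}$ by Observation~\ref{obs:evaluation}.
This vector lies in the span because we have stopped.

It remains to count nodes, keeping the whole list in one DAG.
Each $\oplus$ costs four nodes and the empty sum three, so forming a sum adds fewer than $4m$ nodes.
A step forms at most two sums and one further node, and thus adds fewer than $8m$ nodes.
Hence, every sum over the final list has size at most $8m^2+4m \leq 12m^2$.
\qed
\end{proof}

We can now guess the completion itself.

\begin{theorem}[Lutz, Neider, and Roy~\cite{LNR}]\label{thm:np}
The LTL sketch existence problem is in \NP.
\end{theorem}

\begin{proof}
Suppose that $s$ is a solution.
Obtain $s'$ from $s$ by replacing the formula assigned to each Type-0 placeholder with the one given by Lemma~\ref{lem:small}.
Observation~\ref{obs:evaluation} and induction on the sketch yield $\tv{f_{s'}(\sketch)} = \tv{f_s(\sketch)}$, so $s'$ is a solution too.

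It therefore suffices to guess an operator for each Type-1 and Type-2 placeholder, and a syntax DAG with at most $12m^2$ nodes for each Type-0 placeholder.
Inserting these into the sketch gives a DAG with at most $12m^2|\sketch|$ nodes.
We compute its truth vectors bottom-up, which takes polynomial time by Observation~\ref{obs:evaluation}, and accept if and only if the vector at the root shows consistency with $\sample$.
\qed
\end{proof}

This completes the proof.
Note that the list in Lemma~\ref{lem:small} only has to exist, as the algorithm never computes it.
Nor does the algorithm test suffixes for equality: positions carrying the same word receive the same truth values because every vector comes from a formula.

\begin{example}\label{eg:basis}
Let $\prop=\{p\}$, $P = \{\emptyset\emptyset\{p\}^\omega\}$, and $N = \{\{p\}^\omega\}$, and list the three positions of the positive word first.
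The construction may choose $p$, $\lnot p$, and $\lX p$, with
\[
\tv{p} = (0,0,1,1), \qquad \tv{\lnot p} = (1,1,0,0), \qquad \tv{\lX p} = (0,1,1,1).
\]
These span all vectors whose last two coordinates agree.
Since the last two positions carry the same word, no candidate leaves this span, and the construction stops.
For instance, $\lX\lnot p$ has the truth vector $(1,0,0,0)$ of the sum $p\oplus\lnot p\oplus\lX p$.
\end{example}

\subsection{Further results}\label{sec:further}

Nothing in this subsection is needed for Theorem~\ref{thm:np}.

The proofs of Lemma~\ref{lem:small} and Theorem~\ref{thm:np} use the temporal operators only through Observation~\ref{obs:evaluation}.
They consequently apply to other logics, including CTL, which is suggested as future work in~\cite{LNR}.
CTL sketches are defined like LTL sketches, with the temporal operators $\mathbf{EX}$, $\mathbf{AX}$, $\mathbf{EF}$, $\mathbf{AF}$, $\mathbf{EG}$, $\mathbf{AG}$, $\mathbf{EU}$, and $\mathbf{AU}$.
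The examples are then explicitly given finite Kripke structures with total transition relations, and a structure satisfies a formula if all its initial states do.

\begin{corollary}\label{cor:other}
Sketch existence is in \NP{} in each of the following settings:
\begin{enumerate}
\item LTL over ultimately periodic words, where sketches and substitutions are restricted to $\lnot$, $\lor$, $\land$, and a fixed subset of $\{\lX,\lF,\lG,\lU\}$;
\item CTL over finite Kripke structures.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first setting, we form candidates and guesses from the permitted operators only.
Sums stay within the fragment, so both proofs go through unchanged.

In the second setting, the positions are the states of all structures in the sample, and $m$ is their number.
Consistency can be read off the coordinates of the initial states.
For each CTL operator, the labeling algorithm~\cite{CES} computes the set of states satisfying a compound formula in polynomial time from the structure and the sets of states satisfying the operands.
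This replaces Observation~\ref{obs:evaluation}, and the rest is again unchanged.
\qed
\end{proof}

The first setting includes fragments in which distinct words cannot always be separated, so that a proof based on separating all distinct suffixes would not apply.
In Example~\ref{eg:basis}, for instance, the span of $\tv{p}$ and $\tv{\lnot p}$ is closed under all operators other than $\lX$.
Hence, no formula without $\lX$ distinguishes the first two positions, although they carry different words.

We close with a lower bound, which is left open in~\cite{LNR}.

\begin{proposition}\label{prop:hard}
With $\prop$ as part of the input, LTL sketch existence is \NP-hard, even if all placeholders are of Type~1 and occur only once.
\end{proposition}

\begin{proof}
We reduce from the satisfiability of a CNF formula over $x_1,\dots,x_k$, where we may assume that no clause contains both $x_i$ and $\lnot x_i$.
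Take propositions $o_i$ and $p_i$ and a Type-1 placeholder $?_i$ for each $i$, and let
\[
\sketch = \bigvee_{1\leq i\leq k} \bigl(o_i \land {?_i}\,p_i\bigr).
\]
For each clause $C$, let $a_C$ be the symbol that contains $o_i$ if $x_i\in C$ or $\lnot x_i\in C$, contains $p_i$ if $x_i\in C$, and contains nothing else.
The positive examples are the words $a_C^\omega$, and $N=\emptyset$.

Given a complete substitution $s$, set $x_i$ to false if $s(?_i)$ is $\lnot$, and to true otherwise.
Every assignment arises in this way.
On a constant word, $\lX p_i$, $\lF p_i$, and $\lG p_i$ all have the value of $p_i$.
Thus, the $i$-th disjunct of $f_s(\sketch)$ holds on $a_C^\omega$ if and only if $C$ contains a true literal over $x_i$.
It follows that $s$ is a solution if and only if its assignment satisfies every clause.
\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Membership of LTL sketch existence in \NP{} follows from bottom-up evaluation and from the fact that $\mathbb{F}_2^m$ has dimension $m$.
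The argument also shows that formulas with $\mathcal{O}(m^2)$ distinct subformulas suffice to fill the placeholders on a sample of size $m$.

This bound relies on shared subformulas and on negation.
It gives no polynomial bound on syntax trees, and it says nothing about sketching in negation-free fragments, where exclusive or is unavailable.
The latter is a natural direction for future work.
Another is to examine whether the span of the truth vectors can help the SAT-based sketching algorithms of~\cite{LNR} in practice.

\end{document}
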